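# A Trace Anchor Makes Tensor Lifting Free of Spurious Solutions in Matrix Completion and Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor lifting was proposed for low-rank recovery problems whose factorized landscape contains spurious solutions. Its guarantees so far cover only nearly rank-one tensors that lie far from the ground truth. We show that a small change to the sensing operator gives a guarantee on the entire space of symmetric tensors. The change adds the trace as a dominant measurement, together with the skew-symmetric part. For every homogeneous quadratic system whose solution is unique up to scale and non-degenerate, the lifted objective then has no spurious second-order points once the lifting order is large enough. After an explicit encoding, this covers matrix sensing of every rank with every restricted isometry constant below one, and a broad class of completion problems without incoherence or random sampling. Under unique completability alone, every second-order point gives approximate recovery at an explicit order. In contrast, we give a uniquely completable instance whose $\epsilon$-perturbed mask has a spurious local minimum at every lifting order.

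## 1 Introduction

Over-parametrization often makes non-convex problems easier for local search, and low-rank matrix recovery is a standard setting in which to study this effect. Given a linear operator $\mathcal A$ and observations $b=\mathcal A(M^*)$ of a rank-$r$ matrix $M^*\succeq0$, matrix sensing solves

$$\min_{X\in\mathbb R^{n\times r}}\ \|\mathcal A(XX^\top)-b\|^2. \tag{1}$$

Matrix completion is the case $\mathcal A_\Omega(M)=\operatorname{vec}(M_\Omega)$, where $M_\Omega$ keeps the entries in $\Omega$ and sets the others to zero.

**Definition 1.1 (Second-order point).** A second-order point (SOP) has zero gradient and a positive semidefinite Hessian. It is *spurious* if it is not a global minimizer.

**Definition 1.2 (RIP).** The restricted isometry constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$ whenever $\operatorname{rank}M\le k$.

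Problem (1) has no spurious SOPs if $\delta_{2r}<1/2$, and this threshold is sharp (Zhang et al., 2019; Zhang, 2021). To go beyond it, Ma et al. (2023, 2024) introduced the hierarchy

$$\min_W\ \|\mathcal A^{\otimes l}(WW^\top)-b^{\otimes l}\|^2, \tag{2}$$

where $W$ is the $n^l\times r^l$ flattening of an order-$l$ tensor over $\mathbb R^{n\times r}$. Ma (2026) applied it to matrix completion through the surrogate operator $\mathcal A_{\Omega,\epsilon}(M)=\operatorname{vec}(M_\Omega+\epsilon M_{\Omega^c})$, and argued that perturbation and over-parametrization should be used together.

These works show that some spurious solutions $\hat X$ become strict saddles $\hat X^{\otimes l}$. They do not exclude other local minima in the much larger tensor space. This leaves the question: *can a perturbed sensing operator, lifted to a finite order, have no spurious solutions at all?* We prove that it can.

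### 1.1 Related Works

| Approach | Conditions | Points covered |
|---|---|---|
| Exact search rank (Zhang, 2021) | $\delta_{2r}<1/2$ | All SOPs |
| Larger search rank (Zhang, 2022) | Search rank above $r(\kappa-1)^2/4$, with condition number $\kappa$ at higher ranks | All SOPs |
| Regularized completion (Ge et al., 2016, 2017) | Incoherence and random sampling | All SOPs |
| Lifting (Ma et al., 2023, 2024; Ma, 2026) | Any RIP constant | Nearly rank-one tensors far from $M^*$ |
| Anchored lifting (Theorem 4.1) | Unique non-degenerate solution | All symmetric tensors |

*Table 1: Landscape guarantees for low-rank recovery.*

#### Landscape Guarantees

Without regularity assumptions, factorized completion can have exponentially many spurious solutions (Yalçın et al., 2022). The lifting results in Table 1 need a lower bound on $\|\hat X\hat X^\top-M^*\|_F$ that grows with the condition number. For $\mathcal A_{\Omega,\epsilon}$ it grows like $1/\epsilon$. Shen et al. (2026) simulate the lifted escape directions in the original space, again starting from a local minimum of (1). For general polynomial problems, Letourneau et al. (2023) give a different reformulation without spurious local minima. Our conclusion also excludes degenerate saddles.

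#### Convergent Hierarchies

The lift (2) was modeled on the sum-of-squares hierarchy (Lasserre, 2001), which converges in finitely many steps under non-degeneracy conditions (Nie, 2014). Theorem 4.1 is the corresponding statement for the non-convex hierarchy. Spectral hierarchies on symmetric tensors are known to converge asymptotically (Lovitz and Johnston, 2023).

Our proofs borrow three tools:

- The quantum de Finetti construction of Christandl et al. (2007) and Chiribella (2011).
- The excitation map and localization method for Bose gases of Lewin, Nam, Serfaty and Solovej (2015).
- The product identity behind Bombieri's inequality (Beauzamy et al., 1990).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean on vectors and tensors, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The symmetric tensors in $(\mathbb R^N)^{\otimes l}$ form the space $\mathbb S^l$. A product $G_1\otimes\cdots\otimes G_k$ with $k\le l$ acts on the first $k$ modes of a tensor. For nonzero $w\in\mathbb S^l$ with $N\times N^{l-1}$ flattening $U$, the *readout* is $R(w)=UU^\top/\|w\|^2$. Thus $R(x^{\otimes l})=xx^\top$ for unit $x$.

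## 2 The Anchored Formulation

The construction has three steps:

1. **Homogenization:** write the recovery problem as quadratic equations on a sphere.
2. **Anchoring:** scale those equations by $\varepsilon$ and add the trace with weight one.
3. **Lifting:** apply (2) to the resulting rank-one sensing problem.

A *quadratic system* is a linear map $\mathcal B(M)=(\langle B_i,M\rangle)_i$ with symmetric $B_i\in\mathbb R^{N\times N}$ and $N\ge2$. We scale it so that $\|\mathcal B(xx^\top)\|\le1/2$ for unit $x$. A *solution* is a unit vector $z$ with $\mathcal B(zz^\top)=0$.

**Definition 2.1.** A system with solution $z$ is *$\alpha$-identifiable* if $\|\mathcal B(xx^\top)\|^2\ge\alpha(1-\langle x,z\rangle^2)$ for all unit $x$.

By Taylor expansion and compactness, this holds for some $\alpha>0$ exactly when $\pm z$ are the only solutions and $y\mapsto\mathcal B(yz^\top)$ is injective on $z^\perp$.

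**Lemma 2.2 (Encodings).** *Let $1\le r<n$. In each case below, the data give an explicit identifiable system whose solution determines $M^*$.*

*(a) $r=1$ and $\delta_2<1$. Here $N=n$.*

*(b) An invertible $r\times r$ principal block of $M^*=ZZ^\top$ is known, and:*

- *$M^*$ is the only positive semidefinite matrix of rank at most $r$ with measurements $b$;*
- *$\mathcal A$ is injective on the tangent space $\{ZU^\top+UZ^\top\}$;*
- *$\mathcal A(XX^\top)\ne0$ for all nonzero $X\in\mathbb R^{n\times r}$.*

*Here $N=(n-r)r+1$.*

*(c) $r$ is arbitrary and $\delta_{2r}<1$. Here $N\le n^{2r+2}$, and if $N=1$ there is nothing left to solve.*

For matrix completion, the last condition in (b) holds when the diagonal is observed.

Define the *anchored operator* and its observation vector by

$$\mathcal T(M)=\Big(\mathcal B(M),\ \tfrac12(M-M^\top)\Big),\qquad \mathcal A_\varepsilon(M)=\big(\operatorname{tr}M,\ \varepsilon\,\mathcal T(M)\big),\qquad e=(1,0).$$

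Every solution satisfies $\mathcal A_\varepsilon(zz^\top)=e$, so the added measurements need no new data and create no bias. The skew part vanishes on every $xx^\top$. Its role is to prevent a real tensor from imitating a complex solution. The lifted problem is

$$\min_{w\in\mathbb S^l}\ h^l(w):=\|\mathcal A_\varepsilon^{\otimes l}(ww^\top)-e^{\otimes l}\|^2. \tag{3}$$

Grouping the coordinates by the number of modes on which $\mathcal T$ acts gives

$$h^l(w)=(\|w\|^2-1)^2+\sum_{k=1}^l c_k\big\|\mathcal T^{\otimes k}(\operatorname{tr}_{>k}ww^\top)\big\|^2,\qquad c_k=\binom lk\varepsilon^{2k}, \tag{4}$$

where $\operatorname{tr}_{>k}$ is the partial trace over the last $l-k$ modes. The anchor therefore makes the loss depend on the low-order marginals of $w$. All proofs are in Appendix A.

## 3 Quality of the Second-Order Points

We first assume only that a solution exists.

**Theorem 3.1.** *Suppose the system has a solution, $0<\varepsilon\le1$ and $l\ge2$. Every SOP $\hat w$ of (3) is nonzero and satisfies $h^l(\hat w)\le2\varepsilon^2$. Moreover, there is a random unit vector $x\in\mathbb R^N$ with*

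$$\mathbb E\|\mathcal B(xx^\top)\|^2\le\frac{14N}{\varepsilon l},\qquad \|R(\hat w)-\mathbb E\,xx^\top\|_*\le\frac{16N}{\varepsilon l}.$$

So the readout of every SOP is close to a mixture of approximate solutions.

To apply this to an arbitrary completion problem, take any $\tau\ge\operatorname{tr}M^*$. Add a slack coordinate $s$, and set

$$x=(\operatorname{vec}X,s)\in\mathbb R^{nr+1},\qquad \mathcal B(xx^\top)=\tfrac14\big(\mathcal A_\Omega(XX^\top)-\|x\|^2b/\tau\big).$$

Let $\hat M$ be $\tau$ times the sum of the $r$ diagonal $n\times n$ blocks of $R(\hat w)$. As a variant of the bounded identifiability modulus of Ma (2026), define

$$\gamma(\rho)=\min\big\{\|\mathcal A_\Omega(M-M^*)\|^2/\tau^2:\ M\succeq0,\ \operatorname{rank}M\le r,\ \operatorname{tr}M\le\tau,\ \|M-M^*\|_F\ge\rho\tau\big\},$$

with $\gamma(\rho)=2$ if the set is empty. By compactness, unique completability gives $\gamma(\rho)>0$ for every $\rho>0$.

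**Corollary 3.2.** *If $M^*$ is uniquely completable, then every SOP of (3) satisfies, for every $\rho>0$,*

$$\frac{\|\hat M-M^*\|_F}{\tau}\le\rho+\frac{350\,(nr+1)}{\varepsilon\,l\,\gamma(\rho)}.$$

The estimate is one matrix product, so no tensor PCA step is needed.

## 4 Exact Recovery via Over-parametrization

Theorem 3.1 still allows spurious SOPs whose readout is close to the truth. Under identifiability, these also disappear at a finite order.

**Theorem 4.1 (Main Result).** *For every $N\ge2$ and $\alpha>0$ there is $\beta_0\in(0,1]$, and for every $\beta\in(0,\beta_0]$ there is $l_0=l_0(N,\alpha,\beta)$, with the following property. Let the system be $\alpha$-identifiable with solution $z$, let $l\ge l_0$, and set $\varepsilon=\sqrt{\beta/l}$. Then the only SOPs of (3) are $\pm z^{\otimes l}$. The Hessian is positive definite at these two points, and every other critical point is a strict saddle.*

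**Corollary 4.2.** *In each case of Lemma 2.2, the anchored lift of every sufficiently large order, with $\varepsilon$ as above, has no spurious SOPs, and each SOP determines $M^*$ exactly. This includes matrix sensing of every rank with every $\delta_{2r}<1$.*

Since $h^l$ is a coercive polynomial, standard saddle-avoidance results apply (Lee et al., 2019). On any bounded subset of $\mathbb S^l$, gradient descent with a small enough step converges to $\pm z^{\otimes l}$ from almost every initial point.

The proof counts *excitations*, meaning tensor modes that are orthogonal to $z$. At an SOP, their expected number stays bounded as $l$ grows. In the limit, the tensor becomes an eigenfunction of a harmonic oscillator, and we construct a descent direction at every excited eigenfunction. A separate first-order argument excludes critical points that approach $\pm z^{\otimes l}$.

## 5 A Hard Instance for the Unanchored Lift

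The perturbed mask $\mathcal A_{\Omega,\epsilon}$ does not have the property in Theorem 4.1.

**Theorem 5.1.** *There are a rank-two $M^*\in\mathbb R^{9\times9}$, a pattern $\Omega$ satisfying the hypotheses of Lemma 2.2(b), and $\epsilon_0>0$ with the following property. For each $\epsilon\in[0,\epsilon_0]$ there is $\hat X$ with*

$$\|\hat X\hat X^\top-M^*\|_F\ge8>\|M^*\|_F$$

*such that, for every $l\ge1$, $\hat X^{\otimes l}$ is a non-global local minimizer of (2) with $\mathcal A=\mathcal A_{\Omega,\epsilon}$ and $b=\mathcal A_\Omega(M^*)$. This holds over all tensors and over symmetric tensors.*

Here $\mathcal A_{\Omega,\epsilon}$ reads entries $(i,j)$ and $(j,i)$ separately, as defined by Ma (2026). Symmetrizing the sensing matrices gives a different lifted objective, which Theorem 5.1 does not address.

**Limitations.** The order $l_0$ comes from a compactness argument and is not explicit, unlike the orders in Section 3. The space $\mathbb S^l$ has dimension $\binom{N+l-1}{l}$, so these results do not give polynomial-time algorithms. The observations are assumed noiseless. For ranks above one, Corollary 4.2 lifts the encodings of Lemma 2.2, which remove the rotational symmetry of $X$.

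## 6 Conclusion

With a trace anchor, tensor lifting converges on every uniquely completable instance. For identifiable systems it reaches a landscape without spurious solutions at a finite order. This confirms that a perturbed operator and over-parametrization can together solve problems beyond the RIP threshold, while Theorem 5.1 shows that the choice of perturbation matters.

## Appendix A Proof Details

### A.1 Auxiliary Results

An orthogonal change of the output coordinates of $\mathcal T$ does not change $h^l$. We may therefore write $\mathcal T(M)=(\langle T_a,M\rangle)_{a\le N^2}$, with each $T_a$ symmetric or skew. Polarization gives $\|\mathcal B(xy^\top)\|\le\frac12\|x\|\|y\|$, and hence

$$\|\mathcal T(M)\|\le\|M\|_*\le\sqrt N\,\|M\|_F. \tag{5}$$

For $u,v\in\mathbb S^l$, let $m_k(u,v)$ be the array with entries

$$\tfrac12\langle u,T_{a_1}\otimes\cdots\otimes T_{a_k}v\rangle+\tfrac12\langle v,T_{a_1}\otimes\cdots\otimes T_{a_k}u\rangle,$$

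and put $m=(\sqrt{c_k}\,m_k)_{k=1}^l$. Then (4) reads $h^l(w)=(\|w\|^2-1)^2+\|m(w,w)\|^2$.

Fix a solution $z$, and write $\mathbf z=z^{\otimes l}$ and $P=I-zz^\top$. Note that $z^\top T_az=0$ for every $a$. Let $\mathcal N=\sum_{t=1}^lP^{(t)}$, where the superscript names the mode on which a matrix acts. Let $E_j\subset\mathbb S^l$ be the eigenspace of $\mathcal N$ with eigenvalue $j$, and let $u_j$ be the component of $u$ in $E_j$. If $P_I$ applies $P$ to a set $I$ of $k$ modes, symmetry gives

$$\|P_Iu\|^2=\sum_j\frac{\binom jk}{\binom lk}\|u_j\|^2\le\sum_j(j/l)^k\|u_j\|^2. \tag{6}$$

Constants $C$ depend only on $N$, $\alpha$ and any displayed indices $j,k_0$.

**Lemma A.1 (Optimality conditions).** *An SOP $\hat w$ is nonzero. Put $w=\hat w/\|\hat w\|$, $\mu=m(w,w)$, $F=\|\mu\|^2$, and*

$$s(u,v)=\langle\mu,m(u,v)\rangle-F\langle u,v\rangle.$$

*Then $\|\hat w\|^2=1/(1+F)$, $h^l(\hat w)=F/(1+F)$, and for all $v\in\mathbb S^l$,*

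$$s(w,v)=0,\qquad s(v,v)+2\|m(w,v)\|^2\ge0. \tag{7}$$

*Proof.* The Hessian at zero is $-4I$, so $\hat w\ne0$. Radial stationarity gives the values of $\|\hat w\|^2$ and $h^l(\hat w)$. In the expansion of $h^l(\|\hat w\|(w+tv))$, the coefficients of $t$ and $t^2$ are then

$$4\|\hat w\|^4s(w,v)\quad\text{and}\quad2\|\hat w\|^4\big(s(v,v)+2\langle w,v\rangle^2+2\|m(w,v)\|^2\big).$$

This proves the equality in (7), and the inequality for $v\perp w$. For such $v$, the equality gives $m(w,v)\perp\mu$. Adding a multiple of $w$ to $v$ thus leaves $s(v,v)$ unchanged and cannot decrease $\|m(w,v)\|$. ∎

**Lemma A.2 (Excitation estimates).** *Let $u\in E_i$ and $v\in E_j$.*

*(a) $m_k(u,v)=0$ if $|i-j|>k$. In all cases,*

$$\|m_k(u,v)\|\le N^{k/2}\min\Big\{1,\frac{\sqrt i+\sqrt j}{\sqrt l}\Big\}^k\|u\|\|v\|.$$

*(b) If $i=j$, then $\|m_1(u,v)\|\le(j/l)\|u\|\|v\|$.*

*(c) For any $w\in\mathbb S^l$, $m_k(\mathbf z,w)=m_k(\mathbf z,w_k)$ and $\binom lk\|m_k(\mathbf z,w)\|^2\le\|w_k\|^2$. Under $\alpha$-identifiability, also $\binom lk\|m_k(\mathbf z,w)\|^2\ge(\alpha/4)^k\|w_k\|^2$.*

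*Proof.* (a) An operator on $k$ modes changes $\mathcal N$ by at most $k$. Since $\|\operatorname{tr}_{>k}uv^\top\|_F\le\|u\|\|v\|$, (5) gives the bound $N^{k/2}\|u\|\|v\|$, even for non-symmetric tensors. Now substitute $T_a=PT_a+(I-P)T_aP$ in each mode and expand. The term indexed by $I\subseteq[k]$ has norm at most $N^{k/2}\|P_Iu\|\|P_{[k]\setminus I}v\|$. Apply (6) and the binomial theorem.

(b) Only $PT_aP$ contributes, so the first inequality in (5) and (6) give the bound.

(c) Let $w'$ be the contraction of $w$ with $z$ in its last $l-k$ modes. Put $Jy=\mathcal T(yz^\top)$ and $J'y=\mathcal T(zy^\top)$. Then $m_k(\mathbf z,w)=\frac12(J^{\otimes k}+J'^{\otimes k})w'$. Both maps are contractions that kill $z$. We may thus replace $w'$ by $P^{\otimes k}w'$, which depends only on $w_k$ and has squared norm $\|w_k\|^2/\binom lk$. On the symmetric measurements, both maps equal $y\mapsto\mathcal B(yz^\top)$. Letting $x\to z$ in Definition 2.1 gives

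$$\|\mathcal B(yz^\top)\|^2\ge(\alpha/4)\|y\|^2\qquad(y\perp z), \tag{8}$$

which proves the lower bound. ∎

We record two consequences of (a). First, suppose $l\varepsilon^2\le1$, so that $c_k\le1/k!$. For $v\in E_j$, any $u\in\mathbb S^l$ and $k\ge k_0$, we have $\|m_k(u,v)\|^2\le(2k+1)N^k(4(j+k)/l)^{k_0}\|u\|^2\|v\|^2$. Therefore

$$\sum_{k\ge k_0}c_k\|m_k(u,v)\|^2\le C_{j,k_0}\,l^{-k_0}\|u\|^2\|v\|^2. \tag{9}$$

Second, let $\phi\perp\mathbf z$ and $\nu=\langle\phi,\mathcal N\phi\rangle$. For $i,j\ge1$ with $|i-j|\le k$, we have $\sqrt i+\sqrt j\le2\sqrt{ij}$ and $(\sqrt i+\sqrt j)^2\le4\sqrt{(k+1)ij}$. Summing over $i,j$ gives

$$\|m_1(\phi,\phi)\|\le\frac{C\nu}{\sqrt l},\qquad\|m_k(\phi,\phi)\|\le\frac{Ck^2N^{k/2}\nu}{l}\quad(k\ge2). \tag{10}$$

We also use the cases $k=1,2$ of Chiribella's formula (Lewin, Nam and Rougerie, 2015, Theorem 2.2). For unit $u\in\mathbb S^l$, draw $\xi$ from the unit sphere of $\mathbb C^N$ with density proportional to $|\langle\xi^{\otimes l},u\rangle|^2$. Then, for every real matrix $G$,

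$$\mathbb E\,\xi\xi^*=\frac{lR(u)+I}{l+N}, \tag{11}$$

$$\mathbb E|\xi^*G\xi|^2=\frac{l(l-1)\langle u,G\otimes G^\top u\rangle+l\langle R(u),GG^\top+G^\top G+2(\operatorname{tr}G)G\rangle+(\operatorname{tr}G)^2+\|G\|_F^2}{(l+N)(l+N+1)}. \tag{12}$$

**Lemma A.3 (From complex to real vectors).** *For unit $\xi\in\mathbb C^N$, put $f(\xi)=\sum_a|\xi^*T_a\xi|^2$. There is a real unit vector $x$ with $\|\mathcal B(xx^\top)\|^2\le2f(\xi)$ and $\|xx^\top-\operatorname{Re}\xi\xi^*\|_*\le2f(\xi)$.*

*Proof.* Change the phase so that $\xi=y+\mathrm iy'$ with $y\perp y'$ and $\|y\|\ge\|y'\|$. Then

$$f(\xi)=\|\mathcal B(\operatorname{Re}\xi\xi^*)\|^2+2\|y\|^2\|y'\|^2\ge\|\mathcal B(\operatorname{Re}\xi\xi^*)\|^2+\|y'\|^2.$$

For $x=y/\|y\|$, the difference $xx^\top-\operatorname{Re}\xi\xi^*=\|y'\|^2xx^\top-y'y'^\top$ has nuclear norm $2\|y'\|^2$. Its image under $\mathcal B$ has norm at most $\|y'\|^2\le\|y'\|$. Both claims follow. ∎

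**Lemma A.4 (Error bound on all symmetric tensors).** *Under $\alpha$-identifiability, for $l\ge C$ and every $w\in\mathbb S^l$,*

$$\langle w,\mathcal Nw\rangle\le C\,l\,\|m_2(w,w)\|.$$

*Proof.* By (8), for $y\perp z$ there is $B_y\in\operatorname{span}\{B_i\}$ with $B_yz=y$. We choose it linear in $y$, with coefficients at most $C\|y\|$. Define

$$G_y=\tfrac12(B_y+zy^\top-yz^\top),\qquad G_a'=T_a-G_{T_a^\top z}-G_{T_az}^\top.$$

Direct calculation gives $G_y=zy^\top+PG_yP$ and $G_a'=PG_a'P$. Let $\mathfrak G$ list the $G_a'$ and the $G_y$ for $y$ in an orthonormal basis of $z^\perp$. Put

$$K(u,v)=\sum_{G\in\mathfrak G}\langle u,G\otimes G^\top v\rangle.$$

Each $G$ and $G^\top$ is a bounded combination of the $T_a$, so $K(w,w)\le C\|m_2(w,w)\|$. Write $\pi_k(u)=\|P_{[k]}u\|$. Since $\pi_1(w)^2=\langle w,\mathcal Nw\rangle/l$, it suffices to prove $K(w,w)\ge\pi_1(w)^2/C$.

*Few excitations.* By symmetry of $u$, the terms $zy^\top\otimes yz^\top$ contribute exactly $\pi_1^2-\pi_2^2$ to $K(u,u)$. Every other term has $P\otimes P$ on one side and at least one $P$ on the other. Hence $K(u,u)\ge\pi_1^2-C_0\pi_1\pi_2$ for a constant $C_0\ge1$. Set $\delta=1/(4C_0^2)$. If $u_j=0$ for all $j>\delta l$, then (6) gives $\pi_2^2\le\delta\pi_1^2$, so $K(u,u)\ge\pi_1^2/2$.

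*Many excitations.* Each $T_a$ is a bounded combination of the matrices in $\mathfrak G$ and their transposes. Lemma A.3 and identifiability therefore give

$$\|P\xi\|^2\le(2/\alpha+2)f(\xi)\le C\sum_{G\in\mathfrak G}|\xi^*G\xi|^2.$$

Taking expectations with (11) and (12) gives $K(u,u)\ge\pi_1^2/C-C\|u\|^2/l$. If $u_j=0$ for all $j<\delta l/2$, then $\|u\|^2\le2\pi_1^2/\delta$. Hence $K(u,u)\ge\pi_1^2/C$ for large $l$.

*Combining the two ranges.* Let $\theta(j)$ equal $0$ for $j\le\delta l/2$, equal $\pi/2$ for $j\ge\delta l$, and be linear in between. Put $u=\cos\theta(\mathcal N)w$ and $v=\sin\theta(\mathcal N)w$. Then $\pi_1(u)^2+\pi_1(v)^2=\pi_1(w)^2$, and

$$K(w,w)-K(u,u)-K(v,v)=\sum_{|i-j|\le2}\big(1-\cos(\theta(i)-\theta(j))\big)K(w_i,w_j).$$

The coefficients are at most $C/l^2$. For large $l$ they vanish unless $i,j\ge\delta l/4$. So the right side has absolute value at most $C\pi_1(w)^2/l^2$. The first bound applied to $u$ and the second applied to $v$ finish the proof. ∎

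The last lemma treats the limiting problem. On real $L^2(\mathbb R^d)$ with coordinates $q$, put $a_i=(q_i+\partial_i)/\sqrt2$ and $a_i^\dagger=(q_i-\partial_i)/\sqrt2$. Let $\mathcal F$ be the span of the Hermite functions. Define the finite-dimensional real space of symmetric operators

$$\mathcal Q=\operatorname{span}\{1,\ q_i,\ q_iq_j,\ \partial_i\partial_j\}=\operatorname{span}\{1,\ a_i+a_i^\dagger,\ a_ia_j+a_i^\dagger a_j^\dagger,\ a_i^\dagger a_j+a_j^\dagger a_i\}.$$

**Lemma A.5 (Excited states are unstable).** *Let $H\in\mathcal Q$ and let $\psi\in L^2$ be a unit vector with $\langle\psi,Hv\rangle=0$ for all $v\in\mathcal F$. Call $v$ admissible if $\langle\psi,Ov\rangle=0$ for all $O\in\mathcal Q$. If $\langle v,Hv\rangle\ge0$ for all admissible $v\in\mathcal F$, then $\langle v,Hv\rangle\ge0$ for all $v\in\mathcal F$.*

*Proof.* The space $\mathcal F$ is dense in the Schwartz space, and admissibility imposes finitely many continuous linear conditions. Both hypotheses therefore extend to Schwartz functions, real or complex. In particular, any subspace on which $H$ is negative definite has dimension at most $\dim\mathcal Q$. Suppose that $H$ has a negative direction.

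*Reduction to an oscillator.* Write $H=-\nabla^\top B\nabla+q^\top Aq+g^\top q+c$ with $A,B$ symmetric. By density there is a compactly supported negative direction $v_0$. Suppose $y^\top Ay\le0$ for some $y\ne0$. The energy of $v_0(\cdot-ty)$ is a concave quadratic in $t$, so it stays negative for all $t$ of one sign. Disjointly supported translates then span negative subspaces of every dimension, which is impossible. Thus $A\succ0$.

A translation now removes $g$. The Fourier transform exchanges $A$ and $B$, so the same argument gives $B\succ0$. Affine changes of variables preserve $\mathcal Q$, the Schwartz space and, up to a constant, the inner product. After such a change,

$$H=\sum_i\omega_ia_i^\dagger a_i-\lambda,\qquad\omega_i>0.$$

Here $\lambda>0$, because $H$ has a negative direction.

Identify combinations of the new Hermite functions with polynomials in $\zeta_1,\dots,\zeta_d$. Then $a_i^\dagger$ multiplies by $\zeta_i$, $a_i$ differentiates in $\zeta_i$, and the monomials are orthogonal with $\|\zeta^{\mathbf n}\|^2=\mathbf n!$. Give $\zeta_i$ the weight $\omega_i$. Testing $H\psi=0$ against monomials shows that $\psi$ is a polynomial whose monomials all have weight $\lambda$.

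*An admissible direction.* Let $\mathcal P$ be the span of the monomials of weight $\lambda$ and degree at most two. The form $(p,p')\mapsto\langle p\psi,p'\psi\rangle$ is positive definite. So there is $p_0\in\mathcal P$ with

$$\langle p\psi,p_0\psi\rangle=\langle p,\psi\rangle\qquad\text{for all }p\in\mathcal P. \tag{13}$$

Put $u=p_0\psi$, which has weight $2\lambda$, and $v=1-u$. We check that $\langle O\psi,v\rangle=0$ for a spanning set of $\mathcal Q$.

- For $O=1$, the weights of $\psi$, $1$ and $u$ are distinct.
- Let $O=p(a)+p(a^\dagger)$ for a monomial $p$ of degree one or two. Comparing weights gives $\langle O\psi,v\rangle=\langle p,\psi\rangle-\langle p\psi,u\rangle$. Both terms vanish unless $p\in\mathcal P$, and then they cancel by (13).
- The polynomial $a_i^\dagger a_j\psi$ is divisible by $\zeta_i$, so it is orthogonal to $1$. Its weight is $2\lambda$ only if $\omega_i=\lambda+\omega_j>\lambda$. In that case $\zeta_i$ occurs in neither $\psi$ nor $p_0$. So it is also orthogonal to $u$.

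*Its energy is negative.* We have $\langle v,Hv\rangle=\lambda(\|u\|^2-1)$. If $p_0=0$, this is negative. Otherwise (13) gives $\|u\|^2=\langle p_0,\psi\rangle$. The Leibniz rule gives

$$\|p_0\psi\|^2=\sum_{\mathbf n}\frac1{\mathbf n!}\big\|(\partial^{\mathbf n}p_0)(a)\,\psi\big\|^2.$$

The term $\mathbf n=0$ equals $\langle p_0,\psi\rangle^2=\|u\|^4$. Some term with $|\mathbf n|=\deg p_0\ge1$ is strictly positive. Thus $\|u\|^2>\|u\|^4$, so $\|u\|<1$. In either case $v$ is an admissible negative direction, a contradiction. ∎

### A.2 Missing Proofs

**Proof of Lemma 2.2.** In each case we check uniqueness and injectivity of the derivative modulo the solution. The system can then be rescaled.

(a) Let $\mathcal B(xx^\top)$ be the projection of $\mathcal A(xx^\top)$ onto $b^\perp$, and let $zz^\top$ be proportional to $M^*$. A solution $x$ satisfies $\mathcal A(xx^\top-tM^*)=0$ for some $t$. Since $\delta_2<1$, we get $x=\pm z$. A kernel vector $y\perp z$ of the derivative similarly satisfies $yz^\top+zy^\top=tM^*$, so $y=0$.

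(b) Let the known block be the leading one, equal to $LL^\top$, and choose $Z$ with top block $L$. Let $x$ range over the matrices $X\in\mathbb R^{n\times r}$ whose top block is $tL$ for some $t\in\mathbb R$. Impose $\mathcal A(XX^\top)=t^2b$. A nonzero solution has $t\ne0$ by the last hypothesis. Then $X/t=ZQ$ for an orthogonal $Q$, and the top block forces $Q=I$.

If $U$ lies in the kernel of the derivative at $Z$, subtract a multiple of $Z$ so that its top block vanishes. Tangent injectivity gives $ZU^\top+UZ^\top=0$. The lower left block of this equation gives $U=0$.

(c) We linearize the minors, as in Johnston et al. (2023). Let $\mathcal L$ be the space of symmetric $M$ with $\mathcal A(M)\in\mathbb Rb$. Each $(r+1)$-minor of $M$ is a linear function of $M^{\otimes(r+1)}$. Let $x$ range over the symmetric tensors in $\mathcal L^{\otimes(r+1)}$ on which these linear functions vanish. Impose that the $2\times2$ minors of the first flattening of $x$ vanish.

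A nonzero solution is $\pm M^{\otimes(r+1)}$ with $M\in\mathcal L$ of rank at most $r$. Since $\delta_{2r}<1$, $M$ is a multiple of $M^*$, and $b$ fixes the scale.

The linearized equations force a kernel vector to have no component with two or more modes orthogonal to $M^*$. It is therefore the derivative of $M^{\otimes(r+1)}$ at $M^*$ in some direction $D\in\mathcal L$. The derivatives of the $(r+1)$-minors vanish along $D$, so $D$ is tangent to the rank-$r$ matrices at $M^*$. For some $t$, the matrix $D-tM^*$ lies in $\ker\mathcal A$ and has rank at most $2r$. Hence $D=tM^*$. ∎

**Proof of Theorem 3.1.** Use the notation of Lemma A.1. Since $m(\mathbf z,\mathbf z)=0$, taking $v=\mathbf z$ in (7) and applying Lemma A.2(c) gives

$$h^l(\hat w)\le F\le2\|m(w,\mathbf z)\|^2\le2\sum_{k\ge1}\varepsilon^{2k}\|w_k\|^2\le2\varepsilon^2.$$

Hence $\|m_2(w,w)\|\le\sqrt{F/c_2}\le3/(\varepsilon l)$.

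Sum (12) over $G=T_a$ with $u=w$. Since $T_a^\top=\pm T_a$, Cauchy–Schwarz gives $\sum_a\langle w,T_a\otimes T_a^\top w\rangle\le N\|m_2(w,w)\|$. By (5),

$$\sum_aT_aT_a^\top=\sum_aT_a^\top T_a\preceq NI,\qquad\|\mathcal T(I)\|\le N,\qquad\|\mathcal T(R(w))\|\le1.$$

So the remaining terms in the numerator sum to at most $4lN+2N^2$, and

$$\mathbb Ef(\xi)\le\frac{3N}{\varepsilon l}+\frac{4N}l\le\frac{7N}{\varepsilon l}.$$

By (11), $\mathbb E\,\xi\xi^*$ is real and lies within $2N/l$ of $R(w)$ in nuclear norm. Lemma A.3 now gives both bounds. ∎

**Proof of Corollary 3.2.** The system is correctly scaled and has a solution with $X=Z/\sqrt\tau$. Take $x$ from Theorem 3.1 and put $M_x=\tau XX^\top$. Then

$$\mathbb E\|\mathcal A_\Omega(M_x-M^*)\|^2\le\frac{224\tau^2N}{\varepsilon l},\qquad\|\hat M-\mathbb EM_x\|_F\le\frac{16\tau N}{\varepsilon l}.$$

By Markov's inequality, $\|M_x-M^*\|_F\ge\rho\tau$ with probability at most $224N/(\varepsilon l\gamma(\rho))$. This distance never exceeds $\sqrt2\tau$, which also shows $\gamma(\rho)\le2$. The claim follows from $224\sqrt2+32<350$. ∎

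**Proof of Theorem 4.1.** At $\pm\mathbf z$ the loss is zero. Its second-order term is $4\langle\mathbf z,v\rangle^2+4\|m(\mathbf z,v)\|^2$, which is positive definite by Lemma A.2(c).

Fix $\beta\le\beta_0$, where $\beta_0\le1$ is chosen in Step 4. Suppose no $l_0$ exists. Along a sequence $l\to\infty$ there are then $\alpha$-identifiable systems with SOPs other than $\pm\mathbf z$. Rotate each system so that $z=e_N$. We pass to subsequences freely, and in particular assume that each $T_a$ converges.

Use the notation of Lemma A.1, and put

$$\sigma=\sqrt F,\qquad\kappa=l\sigma,\qquad\nu=\langle w,\mathcal Nw\rangle.$$

We have $c_1=\beta$, $c_2\ge\beta^2/4$ and $c_k\le\beta^k/k!$. Lemma A.4 gives

$$\nu\le C\kappa/\beta. \tag{14}$$

If $F=0$, then $\nu=0$ and $\|\hat w\|=1$, so $\hat w=\pm\mathbf z$. Hence $F>0$.

*Step 1: $\kappa$ and $\nu$ are bounded.* The space $E_0\oplus E_2\oplus\cdots\oplus E_{2N^2}$ has dimension greater than $N^2$. It therefore contains a unit vector $v$ with $m_1(w,v)=0$. By (9), $\|m(w,v)\|\le C/l$. By (9) and Lemma A.2(a,b), also $\|m(v,v)\|\le C/l$. Now (7) gives $\sigma^2\le C\sigma/l+C/l^2$. Thus $\kappa\le C$, and $\nu$ is bounded by (14). We may assume $\kappa\to\kappa_\infty$.

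*Step 2: the limiting operators.* Put $d=N-1$. Identify the normalized symmetrization of $e_1^{\otimes n_1}\otimes\cdots\otimes e_d^{\otimes n_d}\otimes z^{\otimes(l-|\mathbf n|)}$ with the Hermite function of index $\mathbf n$. This embeds $\mathbb S^l$ isometrically in $L^2(\mathbb R^d)$ and sends $\mathbf z$ to the Gaussian ground state. Write $a(y)=\sum_{i\le d}y_ia_i$ and $\Gamma(G)=\sum_{i,j\le d}G_{ij}a_i^\dagger a_j$. Evaluating on basis vectors gives

$$\Sigma(G):=\sum_{t=1}^lG^{(t)}=(z^\top Gz)(l-\mathcal N)+a^\dagger(PGz)\sqrt{l-\mathcal N}+\sqrt{l-\mathcal N}\,a(PG^\top z)+\Gamma(G). \tag{15}$$

Say that bilinear forms $b_l$ *tend to* an operator $O$ if, for each $v\in\mathcal F$, $b_l(u,v)-\langle u,Ov\rangle\to0$ uniformly over unit $u\in\mathbb S^l$.

For symmetric $D$ with $z^\top Dz=0$, (15) gives

$$l\langle u,D^{(1)}v\rangle=\sqrt l\,\langle u,\Lambda_l(Dz)v\rangle+\langle u,\Gamma(D)v\rangle, \tag{16}$$

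where $\Lambda_l(y)=a^\dagger(y)\sqrt{1-\mathcal N/l}+\sqrt{1-\mathcal N/l}\,a(y)$ tends to $\sqrt2\,y^\top q$. Next,

$$l(l-1)\langle u,T_a\otimes T_{a'}v\rangle=\big\langle u,\big(\Sigma(T_a)\Sigma(T_{a'})-\Sigma(T_aT_{a'})\big)v\big\rangle.$$

By (15), $\Sigma(T_a)/\sqrt l$ tends to a real linear combination of the $a_i$ and $a_i^\dagger$, while $\Sigma(T_aT_{a'})/l$ tends to a constant. These operators change $\mathcal N$ by at most one, so their limits may be multiplied. After symmetrizing in $u,v$, we find that

$$\text{every entry of }l\,m_2\text{ tends to an element of }\mathcal Q. \tag{17}$$

The entries of $m_1$ belonging to skew $T_a$ vanish identically. So $D=c_1\sum_am_1(w,w)_aT_a$ is symmetric, with $\|D\|_F\le C\sigma$. Put $g=l^{3/2}Dz$. By (16),

$$l^2s(u,v)=\langle u,\Lambda_l(g)v\rangle+t_l(u,v), \tag{18}$$

where

$$t_l(u,v)=\langle u,\Gamma(lD)v\rangle+l^2\sum_{k\ge2}c_k\langle m_k(w,w),m_k(u,v)\rangle-\kappa^2\langle u,v\rangle.$$

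For $v\in E_j$, (9) gives

$$|t_l(u,v)|\le C_j\,\kappa\,\|u\|\|v\|, \tag{19}$$

and shows that the terms with $k\ge3$ contribute $O(l^{-1/2})\|u\|\|v\|$. The arrays $lD$ and $l\,m_2(w,w)$ are bounded, so we may assume they converge. By (17), $t_l$ then tends to an element of $\mathcal Q$.

*Step 3: $\kappa_\infty=0$.* Since $\nu$ is bounded and each $E_j$ has fixed finite dimension, we may assume that $w$ converges in $L^2$ to a unit vector $\psi$. If $(y^\top q)\psi=0$ with $y\ne0$, then $\psi=0$ almost everywhere. Hence the map

$$\mathcal F\to\mathbb R^d,\qquad v\mapsto(\langle\psi,q_iv\rangle)_{i\le d} \tag{20}$$

is onto.

The vectors $g$ are bounded. Otherwise, dividing the equation $l^2s(w,v)=0$ by $\|g\|$ and taking a limit would give a unit vector orthogonal to the range of (20). We may therefore assume that $l^2s$ tends to some $H\in\mathcal Q$. By (7), $\langle\psi,Hv\rangle=0$ for all $v\in\mathcal F$.

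Let $v\in\mathcal F$ be admissible. Choose $v^1,\dots,v^d\in\mathcal F$ that (20) maps to a basis. For large $l$ there are coefficients $\theta_{l,i}\to0$ such that $v'=v+\sum_i\theta_{l,i}v^i$ satisfies $\langle w,\Lambda_l(y)v'\rangle=0$ for all $y$. Indeed, the matrix of this linear system has an invertible limit and its right side tends to zero.

By (16) and admissibility, $l\,m_1(w,v')\to0$. By (17) and admissibility, $l\,m_2(w,v')\to0$. The higher terms are controlled by (9), so $l\,m(w,v')\to0$. Multiplying the inequality in (7) by $l^2$ gives $\langle v,Hv\rangle\ge0$.

Lemma A.5 now gives $0\le\langle\mathbf z,H\mathbf z\rangle=\lim l^2s(\mathbf z,\mathbf z)=-\kappa_\infty^2$.

*Step 4: no critical points approach $\pm\mathbf z$.* By (14), $\nu\to0$. After a change of sign, write $w=\chi\mathbf z+\phi$ with $\phi\perp\mathbf z$, $\|\phi\|\to0$ and $\chi\to1$. Put

$$L_k=\sqrt{c_k}\,m_k(\mathbf z,w_k),\qquad Q_k=\sqrt{c_k}\,m_k(\phi,\phi).$$

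The $k$-th block of $\mu$ is $\mu_k=2\chi L_k+Q_k$. The equation $s(w,\mathbf z)=0$ reads

$$\chi F=\sum_{k\ge1}\langle\mu_k,L_k\rangle. \tag{21}$$

By (10) and (14),

$$\sum_{k\ge3}\|Q_k\|^2\le C\beta^3(\nu/l)^2\le C'\beta F,$$

where $C'$ depends only on $N$ and $\alpha$. Choose $\beta_0=\min\{1,1/(4C')\}$. Then

$$\sum_{k\ge3}\langle\mu_k,L_k\rangle=\frac1{2\chi}\sum_{k\ge3}\langle\mu_k,\mu_k-Q_k\rangle\le\frac{3F}{4\chi}. \tag{22}$$

It remains to bound the terms $k=1,2$. Implied constants may now depend on $\beta$. Combining $2\chi L_k=\mu_k-Q_k$ with Lemma A.2(c), (10) and (14) gives

$$\|w_1\|=O(\sqrt l\,\sigma+\nu)=O(\kappa),\qquad\|w_2\|=O(l\sigma+\nu)=O(\kappa).$$

For unit $v\in E_1\cup E_2$, the equation $s(w,v)=0$ together with (18) and (19) gives

$$\chi\,l^2|s(\mathbf z,v)|=l^2|s(\phi,v)|\le C\|\phi\|(\|g\|+\kappa). \tag{23}$$

If $g\ne0$, take $v=a^\dagger(g)\mathbf z/\|g\|\in E_1$. Then $t_l(\mathbf z,v)=0$ by Lemma A.2(c), so $l^2s(\mathbf z,v)=\|g\|$. Thus (23) yields $\|g\|=o(\kappa)$. Substituting back gives $l^2|s(\mathbf z,v)|=o(\kappa)$ uniformly over unit $v\in E_1\cup E_2$. For $k=1,2$, therefore,

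$$\langle\mu_k,L_k\rangle=s(\mathbf z,w_k)=o(\kappa^2/l^2)=o(F).$$

Dividing (21) by $F>0$ and using (22) gives $\chi\le3/(4\chi)+o(1)$. This contradicts $\chi\to1$. ∎

Corollary 4.2 follows from Theorem 4.1 and Lemma 2.2, since $R(\pm\mathbf z)=zz^\top$.

**Proof of Theorem 5.1.** Index the nine coordinates by the grid $\mathbb Z_3^2$. Let $\Omega$ contain the diagonal and all pairs in a common row or column. Call the six rows and columns *triangles*. With $e(\theta)=(\cos\theta,\sin\theta)$, define the rows of $Z$ and $X_0$ by

$$z_{ij}=e\big(2\pi(i+j)/3+\eta\,\mathbf 1_{(i,j)=(0,0)}\big),\qquad x_{ij}=e\big(2\pi(i-j)/3\big).$$

Put $M^*=ZZ^\top$ for a small $\eta>0$. At $\eta=0$, the matrices $X_0X_0^\top$ and $M^*$ agree on $\Omega$ and differ by $3/2$ in absolute value on the other 36 entries. Their distance is then $9$, while $\|M^*\|_F^2=40.5$.

*Identifiability.* A completion of rank at most two has unit rows $e(\theta_{ij})$. On each triangle its angle differences equal the true ones up to a common sign. There are finitely many sign patterns, so for small $\eta$ every realizable pattern is also realizable at $\eta=0$.

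At $\eta=0$ the completions correspond to Latin squares of order three. Up to permuting symbols, these are $i+j$ and $i-j$. The first pattern gives $M^*$. The second has opposite signs on rows and columns. It forces $\theta_{00}-\theta_{01}-\theta_{10}+\theta_{11}$ to equal both $\eta$ and $-\eta$ modulo $2\pi$, which is impossible. So $M^*$ is uniquely completable.

If $(ZU^\top+UZ^\top)_\Omega=0$, the diagonal makes each row of $U$ an infinitesimal rotation of the corresponding row of $Z$. The other observed entries make all rotation speeds equal, so $ZU^\top+UZ^\top=0$. Any two points of a triangle give an invertible observed block. Thus Lemma 2.2(b) applies.

*The lifted Hessian.* Let $Y_{ab}=1$ on $\Omega$ and $Y_{ab}=\epsilon^2$ elsewhere. For $X,V\in\mathbb R^{9\times2}$ with rows $x_a,v_a$, define the symmetric operators

$$(Q_1V)_a=\sum_bY_{ab}\,x_b\langle x_b,v_a\rangle,\qquad(Q_2V)_a=\sum_bY_{ab}\,x_b\langle x_a,v_b\rangle,$$

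$$Q_3V=(Y\circ XX^\top)V,\qquad Q_4V=M^*_\Omega V,$$

where $\circ$ is the entrywise product. At $X^{\otimes l}$, the gradient of (2) is $4(Q_3^{\otimes l}-Q_4^{\otimes l})X^{\otimes l}$, and its Hessian is

$$4\big(Q_1^{\otimes l}+Q_2^{\otimes l}+Q_3^{\otimes l}-Q_4^{\otimes l}\big). \tag{24}$$

Near $X_0$ the operator $Q_1$ is positive definite, and we use the inner product that it defines. Put $P_k=Q_1^{-1}Q_k$ and $\mathcal G=\{XS:S\in\mathbb R^{2\times2}\}$. Each $P_k$ is self-adjoint, and direct calculation gives $P_3X=X$ and $P_2(XS)=XS^\top$. If $X$ is critical for (1), then $P_4X=X$ and $P_3=P_4$ on $\mathcal G$.

*Spectral gaps at $X=X_0$ and $\eta=\epsilon=0$.* The blocks of $Q_1$ are $3I-x_ax_a^\top$. The operator $Q_3=Q_4$ has eigenvalues $-1,\frac12,2$. Its top eigenspace consists of the $V$ whose rows sum to zero on every triangle. Hence $-\frac12Q_1\preceq Q_4\preceq Q_1$. Equality on the right requires both $v_a\parallel x_a$ and zero sums on triangles, which forces $V\in\mathbb RX$. So $P_3$ and $P_4$ have norm below one on $X^\perp$.

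Next,

$$\langle V,(Q_1\pm Q_2)V\rangle=\tfrac12\|(VX^\top\pm XV^\top)_\Omega\|_F^2.$$

With the plus sign, this vanishes only for $V=XS$ with $S$ skew, by the rotation argument above. With the minus sign, vanishing gives $V=XS_\Delta$ on each triangle $\Delta$, with $S_\Delta$ symmetric.

Color $(i,j)$ by $c=i-j$, and let $n_c$ be a unit normal to $e(2\pi c/3)$. The three matrices $n_cn_c^\top$ form a basis of the symmetric $2\times2$ matrices. If two triangles meet in color $c$, their matrices $S_\Delta$ differ by a multiple of $n_cn_c^\top$. The intersections of any two colors connect all six triangles. So each coordinate of $S_\Delta$ is constant, and $V\in\mathcal G$. Thus $P_2$ has norm below one on $\mathcal G^\perp$.

*Perturbation, uniformly in $l$.* At $\eta=\epsilon=0$, the Hessian of (1) at $X_0$ is positive definite modulo rotations. The implicit function theorem gives a critical point $\hat X$ that depends continuously on small $(\eta,\epsilon)$. At $\hat X$, the three norms above are at most a fixed $q<1$. For small enough $(\eta,\epsilon)$, also $\|P_3-P_4\|<(1-q)^2$.

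Decomposing each mode into $\mathbb R\hat X\oplus\hat X^\perp$ gives

$$\|P_3^{\otimes l}-P_4^{\otimes l}\|\le\sup_{k\ge1}kq^{k-1}\,\|P_3-P_4\|<1-q.$$

This self-adjoint difference vanishes on $\mathcal G^{\otimes l}$. The operator $P_2^{\otimes l}$ preserves $\mathcal G^{\otimes l}$ and has norm at most $q$ on its orthogonal complement. So (24) is block diagonal and positive definite on that complement.

On $\mathcal G^{\otimes l}=\{\hat X^{\otimes l}S:S\in\mathbb R^{2^l\times2^l}\}$, the operator $P_2^{\otimes l}$ is the involution $S\mapsto S^\top$. Hence (24) is positive semidefinite there, and its kernel consists of the skew $S$. This kernel is the tangent space of the orbit $\hat X^{\otimes l}\,O(2^l)$, on which the loss is constant. It follows that $\hat X^{\otimes l}$ is a local minimizer.

*It is not global.* At a critical point $X$ of (1) with value $\varphi$, the value of (2) at $X^{\otimes l}$ is $\|b\|^{2l}-(\|b\|^2-\varphi)^l$. This is increasing in $\varphi\in[0,\|b\|^2]$. Fix a small $\eta>0$. By unique completability, the value of (1) at $\hat X$ stays bounded away from zero as $\epsilon\to0$, whereas the minimum of (1) is $O(\epsilon^2)$. For small $\epsilon$, the lift of a global minimizer of (1) therefore has a smaller value at every order. Both lifts are symmetric tensors, and the distance bound follows by continuity. ∎
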